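\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\ao}{\textsf{and/or}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}

\begin{document}
\pagestyle{headings}

\title{Satisfiability Problem for And/Or Trees\\ of Arbitrary Binary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Satisfiability Problem for Arbitrary Binary Shapes}
\institute{}
\maketitle

\begin{abstract}
Take a finite binary tree. Label its internal nodes by \textsf{and} or \textsf{or} and its leaves by literals on $k$ variables, uniformly and independently. Genitrini and Mailler proved that, for a uniform Catalan tree, the expression is satisfiable with high probability as soon as $k$ tends to infinity: there is no phase transition.

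We solve this problem for all binary trees at once. When $k\to\infty$, the probability of computing a non-constant function is equivalent, uniformly in the tree, to
\[\min_S\Big\{1-w(S)+\frac{6\ln^2k}{\pi^2}\,\Cp(S)\Big\}.\]
Here $S$ ranges over the sets of leaves, $w$ gives weight $2^{-d}$ to a leaf of depth $d$, and $\Cp$ is an effective conductance. This determines the probability of satisfiability and reveals a transition at depth of order $\ln^2k$. We classify its limiting profiles. For random binary search trees of size $n$, it occurs at $\ln k\sim\pi\sqrt{(\ln n)/6}$.
\end{abstract}

\section{Introduction}

The first question about a random Boolean expression is whether it is satisfiable, and how the answer changes with the number of variables. For conjunctions of clauses of a fixed length, the answer changes abruptly when the number of variables is of the order of the size of the expression~\cite{Fri99}. Such expressions have a very particular form, and one would like to know what happens when the connectives are random too.

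Expressions with random connectives have mostly been studied with a \emph{fixed} number $k$ of variables. Lefmann and Savick\'y~\cite{LS97} and Chauvin et al.~\cite{CFGG04} considered the Catalan model, in which the underlying tree is uniform among the binary trees of size $n$. Every function then keeps a positive probability when $n\to\infty$. Other trees behave in the opposite way. Fournier, Gardy and Genitrini~\cite{FGG09} for complete trees, and Chauvin, Gardy and Mailler~\cite{CGM15} for binary search trees, proved that the limiting distribution is \emph{degenerate}: it gives mass $1/2$ to each constant function. Broutin and Mailler~\cite{BM18} then treated general trees. For fixed $k$, degeneracy occurs exactly when the distance from the root to the nearest leaf tends to infinity.

A satisfiability problem requires $k$ to grow with the tree. Genitrini and Mailler~\cite{GM13,GM16} took this step for the Catalan model and found no transition: the expression is satisfiable with high probability, however slowly $k$ grows. But for the degenerate families something has to happen. The probability of satisfiability is close to $1/2$ when $k$ is fixed, and close to $1$ when $k$ is so large that no variable is repeated. Where is the transition, and which feature of the tree governs it?

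We answer both questions for every binary tree. The result is a single variational formula whose \emph{relative} error tends to $0$ as $k\to\infty$, with no assumption on the tree and no relation between its size and $k$. The number of variables enters only through $(6/\pi^2)\ln^2k$. The tree enters through an electrical capacity, which cannot be replaced by the number of leaves at each depth.

The closest methods come from Pemantle's min-plus tree, a model inspired by the work of Pemantle and Ward~\cite{PW06} on complete \ao{} trees with independent inputs. Auffinger and Cable~\cite{AC17} found its limit law by comparing distribution functions with explicit barriers. We borrow from them this strategy, the use of a squared logarithm as a barrier, and the computation that produces $\pi^2/6$. Morfe~\cite{Mor25} and Chen, Duquesne and Shi~\cite{CDS25} treated more general recursions, and~\cite{Mor25} derives the min-plus law from a Hamilton--Jacobi equation. Comparing a recursion on a general tree with a capacity is an idea from percolation and the Ising model~\cite{Lyo92,PP10}.

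Two obstacles separate our problem from~\cite{AC17,CDS25,Mor25}. First, the two subtrees of a node have the same law in those papers, whereas here they are unrelated. We build the barriers from the variational problem itself. Second, our leaves share their variables, and there may be arbitrarily many more leaves than variables. We handle this by proving the lower bound relative to \emph{every} sufficiently large set of assignments, a statement that survives conjunction.

Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:technical} constructs the barriers, and Section~\ref{sec:proba} applies them to random expressions. The appendices contain the elementary lemmas, the transfer to the quotient model of~\cite{GM13}, and the proofs of the corollaries.

\section{Probability distributions induced by a shape}\label{sec:model}

\subsection{Shapes and expressions}

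A {\bf shape} is a finite rooted plane tree in which every internal node has two children. Its {\bf size} is its number of leaves, and $|v|$ is the depth of a node $v$. A shape is either the single leaf $\bullet$ or a pair $t=(t_1,t_2)$. For a quantity $u_t$ indexed by shapes, we write $u_1,u_2$ for its values at $t_1,t_2$, and
\[\bar u=(u_1+u_2)/2.\]

An {\bf \ao{} tree} is a shape with a connective $\land$ or $\lor$ at each internal node and one of the literals $x_1,\neg x_1,\dots,x_k,\neg x_k$ at each leaf. It computes a function from $\{0,1\}^k$ to $\{0,1\}$, and it is {\bf satisfiable} if this function is not $\false$.

\subsection{Weight and capacity}

The {\bf weight} of a node is $w(v)=2^{-|v|}$. On the leaves, $w$ is a probability measure: it is the law of the leaf reached from the root by tossing a fair coin at each node. We denote by $D_t$ the depth of this random leaf.

Let $\theta=(\theta_v)$ be a family of non-negative numbers indexed by the internal nodes. Its {\bf energy} is $\En(\theta)=\sum_vw(v)\theta_v^2$. For a leaf $\ell$, let $\theta[\ell]$ be the sum of $\theta_v$ over the ancestors $v$ of $\ell$.

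\begin{definition}
The {\bf capacity} of a set $S$ of leaves of $t$ is
\[\Cp_t(S)=\min\{\En(\theta):\theta[\ell]\ge1\text{ for all }\ell\in S\},\]
with $\Cp_\bullet(\{\bullet\})=+\infty$. For $\lambda>0$, we set
\[\Phi_t(\lambda)=\min_S\big\{1-w(S)+\lambda\Cp_t(S)\big\},\]
where $S$ ranges over all sets of leaves, including the empty set.
\end{definition}

In electrical terms, $\Cp_t(S)$ is the effective conductance between the top of the tree and $S$ when each internal node $v$ is a resistor of resistance $2^{|v|}$.

\subsection{Probability distributions}

Given $t$ and $k$, choose all connectives and literals uniformly and independently. Let $f_t$ be the resulting function, and put
\[N_k(t)=\IP(f_t\text{ is not constant}).\]
When the shape is random, it is independent of the labels. Exchanging the two connectives and negating all literals preserves the distribution and turns $f_t$ into $\neg f_t$. By this {\bf duality},
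\begin{equation}\label{eq:sat}
\IP(f_t\text{ is satisfiable})=\tfrac12+\tfrac12N_k(t).
\end{equation}

Let $Z_t=2^{-k}|f_t^{-1}(1)|$ be the proportion of satisfying assignments. Let $q_t$ be the probability, given the connectives, that the root is true when the leaves receive independent fair bits. This is the quantity studied in~\cite{PW06} for complete trees. Under any fixed assignment, the random literals are independent fair bits, so
\begin{equation}\label{eq:first}
\IE[Z_t\mid\text{connectives}]=q_t.
\end{equation}
By duality, the laws of $Z_t$ and $q_t$ are symmetric about $1/2$.

Following~\cite{GM13}, call two labellings of $t$ equivalent if one is obtained from the other by permuting the variables and negating some of them. In the {\bf quotient model}, one draws an equivalence class uniformly. We denote by $\widetilde N_k(t)$ the probability that its functions are not constant. The analogue of~\eqref{eq:sat} holds.

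\section{Results}\label{sec:results}

For a real number $s>1$, we write
\[\lambda_s=\frac{6}{\pi^2}\ln^2s\qquad\text{and}\qquad\eps_s=(\ln s)^{-2/5}.\]
Throughout, implied constants, and the meaning of ``large enough'', {\bf do not depend on the shape}.

\begin{theorem}\label{thm:main}
When $k$ tends to infinity, uniformly over all shapes $t$,
\[N_k(t)=\big(1+O(\eps_k)\big)\,\Phi_t(\lambda_k).\]
In particular, $f_t$ is satisfiable with probability $\frac12+\frac12\Phi_t(\lambda_k)+O(\eps_k)$.
\end{theorem}

The same function describes the number of solutions. Moreover, satisfiability can be predicted without reading the literals.

\begin{theorem}\label{thm:count}
The following estimates hold uniformly over all shapes $t$.
\begin{enumerate}[(i)]
\item For each fixed $\alpha\in(0,1]$, when $k\to\infty$,
\[\IP\big(Z_t\ge e^{-k^\alpha}\big)=\tfrac12+\tfrac12\big(1+O(\eps_k)\big)\Phi_t(\alpha^2\lambda_k).\]
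\item When $s\to\infty$, $\ \IP(q_t\ge e^{-s})=\frac12+\frac12(1+O(\eps_s))\Phi_t(\lambda_s)$.
\item When $k\to\infty$, the symmetric difference of the events $\{f_t\text{ is satisfiable}\}$ and $\{q_t\ge e^{-2k}\}$ has probability $O(\eps_k)N_k(t)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:quot}
When $k$ tends to infinity, uniformly over all shapes $t$ of size at least $k$, we have $\widetilde N_k(t)=(1+O(\eps_k))\Phi_t(\lambda_k)$.
\end{theorem}

The condition on the size is the one used in~\cite{GM13}: the quotient model no longer changes once $k$ exceeds the size.

Let us now locate the transition. The next statements concern independent labels.

\begin{corollary}\label{cor:depth}
Let $(t_n)$ be a sequence of shapes, possibly random, and let $k_n\to\infty$. Put $D_n=D_{t_n}$, and let $P_n$ be the probability of satisfiability with $k_n$ variables.
\begin{enumerate}[(i)]
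\item $P_n\to1/2$ if and only if $D_n/\ln^2k_n\to\infty$ in probability.
\item If $D_n/\lambda_{k_n}\to\tau\in[0,\infty)$ in probability, then $P_n\to\frac12+\frac12\min(1,1/\tau)$.
\item If the size of $t_n$ is at most $2^{(1+o(1))\lambda_{k_n}}$, then $P_n\to1$, whatever the shapes.
\end{enumerate}
\end{corollary}

Here and below, $1/0=\infty$. Assertion (i) is the counterpart, for a growing number of variables, of the criterion of~\cite{BM18}. By (iii), \emph{no} family of binary shapes has a transition while its size is polynomial in $k$. The constant in (iii) is optimal, as (ii) shows for complete trees.

For uniform Catalan shapes $D_n$ is tight (Appendix~\ref{app:cor}), so (ii) applies with $\tau=0$ for every $k_n\to\infty$. Together with Theorem~\ref{thm:quot}, this recovers the satisfiability theorems of~\cite{GM13,GM16}. Binary search trees, on the other hand, do cross the transition.

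\begin{corollary}\label{cor:bst}
Let $t_n$ be the random binary search tree with $n$ leaves. When $n$ and $k$ tend to infinity in any manner,
\[\IP(f_{t_n}\text{ is not constant})\sim\min\Big(1,\frac{6\ln^2k}{\pi^2\ln n}\Big).\]
\end{corollary}

Call $\phi:(0,\infty)\to[0,1]$ a {\bf profile} if there are shapes $t_n$ and numbers $h_n\to\infty$ such that $N_{k_n}(t_n)\to\phi(r)$ whenever $\lambda_{k_n}/h_n\to r\in(0,\infty)$.

\begin{corollary}\label{cor:profile}
The profiles are exactly the non-decreasing concave functions from $(0,\infty)$ to $[0,1]$.
\end{corollary}

In particular a profile never jumps, in contrast with the sharp threshold for clauses. Finally, the law of $D_t$ does not determine the answer.

\begin{example}\label{ex:two}
Let $K_h$ be the complete shape of height $h$. Let $t=(K_h,K_{h^2})$, and let $t'$ be obtained from $K_h$ by replacing each leaf by $(\bullet,K_{h^2-h})$. These two shapes have the same number of leaves at every depth. When $h\to\infty$ and $\lambda_k\sim h/2$, the probability of satisfiability tends to $5/8$ for $t$ and to $3/4$ for $t'$.
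\end{example}

\section{Technical key points}\label{sec:technical}

Lemmas~\ref{lem:phi}, \ref{lem:c} and~\ref{lem:g} below are deterministic. Their proofs are in Appendix~\ref{app:tech}.

\subsection{Recursions associated with the capacity}

Set $U_t(x)=\Phi_t(x^2)$ for $x>0$, and $U_t(x)=0$ for $x\le0$. When a quantity depends on a set $S$ of leaves, its value at $t_i$ refers to the leaves of $S$ that lie in $t_i$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}[(i)]
\item The function $\Phi_t$ is non-decreasing and concave, with values in $(0,1]$. For $r\ge1$, we have $\Phi_t(r\lambda)\le r\Phi_t(\lambda)$.
\item If $t=(t_1,t_2)$ and $C_t=\Cp_t(S)$, then $C_t=\bar C/(1+\bar C)$, read as $1$ if $\bar C=\infty$. Moreover, for all real $x$,
\begin{equation}\label{eq:dp}
U_t(x)=\min_{y\ge0}\big\{y^2+\bar U(x-y)\big\}.
\end{equation}
\item For every integer $d\ge1$,
\[\IE\min(1,\lambda/D_t)\le\Phi_t(\lambda)\le\IP(D_t<d)+\lambda/d.\]
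\end{enumerate}
\end{lemma}

By (i), multiplying $\lambda$ by $1+O(\eps)$ multiplies $\Phi_t(\lambda)$ by $1+O(\eps)$. We use this without further comment.

For $0<\delta\le1/4$ and a set $S$ of leaves, define $c_t^\delta=c_t^\delta(S)$ as follows. It equals $\delta$ at a leaf of $S$ and $0$ at any other leaf, and it satisfies
\begin{equation}\label{eq:quad}
c_t=\bar c-c_1c_2.
\end{equation}
The right-hand side is non-decreasing in each variable on $[0,1/2]^2$, and $0\le c_t^\delta\le\delta$.

\begin{lemma}\label{lem:c}
\begin{enumerate}[(i)]
\item $4\delta\,c_t^{1/4}\le c_t^\delta\le(1+\delta)^2\Cp_t(S)$.
\item If $S$ contains all the leaves, then $c_t^{1/8}\ge\Phi_t(1)/32$.
\end{enumerate}
\end{lemma}

The constant $\zeta(2)=\pi^2/6$ will appear as the area of
\[\Omega=\{(u,v)\in(0,\infty)^2:e^{-u}+e^{-v}>1\}.\]
The section of $\Omega$ at $u$ has length $-\ln(1-e^{-u})=\sum_{j\ge1}e^{-ju}/j$. Hence
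\begin{equation}\label{eq:omega}
\iint_\Omega1=\zeta(2),\qquad\iint_\Omega u=\iint_\Omega v=\zeta(3),\qquad\iint_\Omega e^{(u+v)/2}<\infty,
\end{equation}
where the last bound also uses that $\min(u,v)<\ln2$ on $\Omega$.

\subsection{An upper barrier}

Fix a set $S$ of leaves. Define $q_t^S$ like $q_t$, except that the leaves outside $S$ are set to true. Then $q_t^S\ge q_t>0$. For $s\ge0$, put
\[F_t(s)=\IP(q_t^S\ge e^{-s})\qquad\text{and}\qquad m_t=\IE q_t^S.\]
We drop the superscript $S$ in this subsection. According to the connective at the root, $q_t$ is $q_1q_2$ or $q_1+q_2-q_1q_2$. Thus $m_t=\bar m$, which gives
\[m_t=1-w(S)/2\ge1/2.\]

Let $p_t=\IE[q_t(1-q_t)]$. Given that the root is $\land$, this expectation equals
\[m_1m_2-(m_1-p_1)(m_2-p_2)=m_1p_2+m_2p_1-p_1p_2.\]
Given that the root is $\lor$, the same formula holds with $1-m_i$ in place of $m_i$. Averaging, we find that $p_t$ satisfies~\eqref{eq:quad}, so $p_t=c_t^{1/4}$. Since $\mathbf 1_{q\ge e^{-s}}\le q+e^sq(1-q)$, we obtain
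\begin{equation}\label{eq:crude}
F_t(s)\le m_t+e^sc_t^{1/4}.
\end{equation}
The next lemma will replace $e^s$ by a multiple of $\ln^2s$. We write $a^+=\max(a,0)$ and $\ln^+s=\ln\max(s,1)$.

\begin{lemma}\label{lem:upper}
Let $0<\eps\le1/4$ and $b\ge1$. Put
\[A=\frac{1+\eps}{2\zeta(2)},\qquad\psi(s)=A(b+\ln^+s)^2,\qquad F_t^+(s)=m_t+c_t^\eps\,\psi(s).\]
If $F_t(s)\le F_t^+(s)$ for all $t$, all $S$ and all $0\le s\le e^{3/\eps}$, then the same holds for all $s\ge0$.
\end{lemma}

\begin{proof}
We use induction on $t$. For a leaf, $F_t$ is constant on $[\ln2,\infty)$ and there is nothing to prove. Let $t=(t_1,t_2)$ and $s>e^{3/\eps}$. Write $c=c^\eps$, $a_i=F_i^+(s)$ and $Y_i=-\ln q_i$. By~\eqref{eq:quad},
\begin{equation}\label{eq:target}
F_t^+(s)=\bar a-c_1c_2\psi(s).
\end{equation}
We may assume that $a_2\le a_1$. Since $c_1c_2\le\eps\bar c$, we have $F_t^+(s)\ge(1-\eps)\bar a$. This exceeds $1$ if $a_2>3/2$, so we may also assume that $a_2\le3/2$.

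The function $F_i^+$ is the distribution function of a measure $\nu_i$ on $[0,\infty)$, possibly of infinite mass. It has an atom of mass at least $1/2$ at $0$, and density $c_i\psi'$ on $(1,\infty)$.

{\bf Suppose that the root is $\land$.} Apply the induction hypothesis to $t_2$, then to $t_1$. In the second step we use $F_1(s)\le1$ at the atom $z=0$:
\begin{align*}
\IP(Y_1+Y_2\le s)&\le\int_{[0,s]}F_1(s-z)\,\nu_2(dz)\\
&\le(\nu_1\otimes\nu_2)(y+z\le s)-\tfrac12(a_1-1)^+\\
&=a_1a_2-c_1c_2J_\land-\tfrac12(a_1-1)^+,
\end{align*}
where $J_\land$ is the integral of $\psi'(y)\psi'(z)$ over $\{y\le s,\ z\le s,\ y+z>s\}$.

{\bf Suppose that the root is $\lor$.} Then $q_t\le q_1+q_2$. Let $J_\lor$ be the integral of $\psi'(y)\psi'(z)$ over $\{y>s,\ z>s,\ e^{-y}+e^{-z}\ge e^{-s}\}$. We claim that
\[\IP(q_1+q_2\ge e^{-s})\le a_1+a_2-a_1a_2+c_1c_2J_\lor+(a_1-1)^+(a_2-1)^+.\]
If $a_1>1$, the right-hand side is at least $1$. Otherwise, replace each $Y_i$ by a variable with distribution function $\min(1,F_i^+)$, which can only increase the probability. The event $\min(Y_1,Y_2)\le s$ then contributes $a_1+a_2-a_1a_2$, and its complement contributes at most $c_1c_2J_\lor$.

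Averaging the two cases and using $a_2\le3/2$, we get
\[F_t(s)\le\bar a-\tfrac12c_1c_2(J_\land-J_\lor).\]
By~\eqref{eq:target}, it remains to prove that $J_\land-J_\lor\ge2\psi(s)$.

Let $L=b+\ln s$. In the variable $u\ge0$ defined by $y=se^{-u}$, the measure $\psi'(y)dy$ has density $2A(L-u)\mathbf 1_{u<\ln s}\ge2AL(1-u/\ln s)^+$. Therefore
\[J_\land\ge4A^2L^2\iint_\Omega\Big(1-\frac{u+v}{\ln s}\Big)=4A^2L^2\Big(\zeta(2)-\frac{2\zeta(3)}{\ln s}\Big).\]
The function $\psi'$ decreases on $(1,\infty)$, and the domain of $J_\lor$ is a translate of $\Omega$, up to its boundary. So $J_\lor\le4A^2L^2\zeta(2)/s^2$. As $2\zeta(3)<\frac32\zeta(2)$ and $\ln s>3/\eps$,
\[J_\land-J_\lor\ge2\psi(s)(1+\eps)\Big(1-\frac2{\ln s}\Big)\ge2\psi(s)(1+\eps)\Big(1-\frac{2\eps}3\Big)\ge2\psi(s).\]
This completes the induction.\hfill\qed
\end{proof}

\subsection{Smoothing the variational problem}\label{sec:smooth}

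An upper barrier may use one set $S$ at a time. A lower barrier has to account for all of them, so we construct it from $U_t$. As is usual for convex Hamilton--Jacobi equations, we smooth by convolution. We choose a kernel with a slowly decaying tail, so that the derivative at one point controls the derivative at all earlier points.

Let $k$ be large and $\eps=\eps_k$. Define $I$ and $\beta>0$ by
\[I=\iint_\Omega e^{\eps(u+v)},\qquad\Big(\beta^2+\frac{\eps^2}2\Big)(I+\eps)=1.\]
By~\eqref{eq:omega}, $I=\zeta(2)+O(\eps)$. Hence $\beta^2=6/\pi^2+O(\eps)$, and $\beta^2\in[1/2,1]$. Let $\eta(y)=\eps^2ye^{-\eps y}\mathbf 1_{y\ge0}$, which is a probability density, and set
\[g_t(x)=(1-\eps)\int_0^\infty U_t\big(\beta(x-y)\big)\,\eta(y)\,dy.\]
This function is non-decreasing, vanishes for $x\le0$, and is at most $1-\eps$.

\begin{lemma}\label{lem:g}
For large enough $k$, the function $g_t$ is continuously differentiable and has the following properties.
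\begin{enumerate}[(i)]
\item If $t=(t_1,t_2)$, then $g_t\le\bar g-\frac14(I+\eps)\,g_1'g_2'$.
\item For all $x$ and all $u\ge0$, $\ g_t'(x-u)\le e^{\eps u}g_t'(x)$.
\item $g_t(2)\le8\eps^2\Phi_t(1)$, and $g_t'(x)\ge\frac14\eps^2e^{-x}\Phi_t(1)$ for all $x\ge2$.
\end{enumerate}
\end{lemma}

\section{Behaviour of the probability of satisfiability}\label{sec:proba}

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
When $s\to\infty$, uniformly in $t$ and $k$,
\begin{align}
\IP(q_t\ge e^{-s})&\le\tfrac12+\tfrac12\big(1+O(\eps_s)\big)\Phi_t(\lambda_s),\label{eq:uq}\\
\IP(Z_t\ge e^{-s},\ q_t<e^{-2s})&=O(e^{-s})\,\Phi_t(\lambda_s),\label{eq:uzq}\\
\IP(Z_t\ge e^{-s})&\le\tfrac12+\tfrac12\big(1+O(\eps_s)\big)\Phi_t(\lambda_s).\label{eq:uz}
\end{align}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:upper} twice. For $\eps=1/4$, its hypothesis follows from~\eqref{eq:crude} if $b$ is a large absolute constant. Thus, for an absolute constant $K$ and all $s\ge0$,
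\[F_t(s)\le m_t+K(1+\ln^+s)^2c_t^{1/4}.\]
Now take any $\eps\le1/4$. For $s\le e^{3/\eps}$, this bound and Lemma~\ref{lem:c}(i) give $F_t(s)\le m_t+4K\eps^{-3}c_t^\eps$. So the hypothesis of Lemma~\ref{lem:upper} holds with some $b=O(\eps^{-3/2})$. By Lemma~\ref{lem:c}(i) again, for every $S$ and every $s\ge1$,
\[\IP(q_t\ge e^{-s})\le\frac12+\frac12\Big(1-w(S)+\frac{(1+\eps)^3}{\zeta(2)}(b+\ln s)^2\Cp_t(S)\Big).\]
Choose $\eps=\eps_s$, so that $b=O(\eps_s\ln s)$, and minimize over $S$. This proves~\eqref{eq:uq}.

For $j\ge2$, let $G_j$ be the event $e^{-(j+1)s}\le q_t<e^{-js}$. Since $\IP(q_t\ge1/2)\ge1/2$, inequality~\eqref{eq:uq} gives, for large $s$,
\[\IP(G_j)\le\Phi_t(\lambda_{(j+1)s})\le(j+1)^2\Phi_t(\lambda_s).\]
By~\eqref{eq:first} and Markov's inequality, $\IP(Z_t\ge e^{-s},G_j)\le e^{-(j-1)s}\IP(G_j)$. Summing over $j$ proves~\eqref{eq:uzq}. Finally, \eqref{eq:uz} follows from~\eqref{eq:uzq} and from~\eqref{eq:uq} at $2s$.\hfill\qed
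\end{proof}

The function $f_t$ is satisfiable if and only if $Z_t\ge e^{-k}$. Hence~\eqref{eq:sat} and~\eqref{eq:uz} give the upper bound of Theorem~\ref{thm:main}. Since $6/\pi^2<1$, it follows that for large enough $k$ and all $t$,
\begin{equation}\label{eq:apriori}
N_k(t)\le\Phi_t(1)\ln^2k.
\end{equation}

\subsection{Lower bound}

A large expected number of solutions does not imply satisfiability. For instance, a conjunction of $k^{2/3}$ random literals has $2^{k-o(k)}$ solutions on average, but it contains two opposite literals with high probability. We therefore follow the actual sets of solutions. For a non-empty set $B\subseteq\{0,1\}^k$, let
\[Z_t(B)=|B\cap f_t^{-1}(1)|\,/\,|B|.\]
By duality, its law is symmetric about $1/2$.

Keep the notation of Section~\ref{sec:smooth}, and put $\sigma=\ln^4k$ and $H=\eps k/8$. The lower barrier is
\[F_t^-(s)=\begin{cases}\frac12-\frac12N_k(t)&\text{if }0\le s<1,\\[2pt]
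\frac12+\frac12g_t\big(\ln(s/\sigma)\big)&\text{if }s\ge1.\end{cases}\]
It is the distribution function of a measure $\mu_t$ of mass at most $1$. This measure consists of an atom at $0$, an atom of mass $N_k(t)/2$ at $1$, and an absolutely continuous part on $(\sigma,\infty)$.

\begin{proposition}\label{prop:lower}
Let $k$ be large enough. For every shape $t$, every $s\ge0$ and every set $B$ such that $|B|\ge2^ke^{s-H}$,
\[\IP\big(Z_t(B)\ge e^{-s}\big)\ge F_t^-(s).\]
\end{proposition}

\begin{proof}
Call such a pair $(B,s)$ admissible, and write $Z=Z_t(B)$. We treat small values of $s$ directly, and the others by induction on $t$.

\paragraph{First case: $s\le e^2\sigma$.}
If $s<1$, then $F_t^-(s)$ is the probability that $f_t=\true$. If $1\le s\le\sigma$, then $F_t^-(s)=1/2\le\IP(Z\ge1/2)$. In both situations the claim holds.

Let $\sigma<s\le e^2\sigma$, and put $\rho=\IP(e^{-\sigma}\le Z\le1-e^{-\sigma})$. By symmetry, $\IP(Z\ge e^{-s})\ge(1+\rho)/2$. It is thus enough to show that $\rho\ge g_t(2)$.

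For two assignments $\xi,\xi'$, let $\pi_t=\IP(f_t(\xi)=1,f_t(\xi')=0)$. As in~\cite[Lemma~3.1]{BM18}, either connective at the root gives
\[\pi_t=\tfrac14-(\tfrac12-\pi_1)(\tfrac12-\pi_2),\]
which is recursion~\eqref{eq:quad}. If $\xi$ and $\xi'$ differ in at least $k/4$ coordinates, then $\pi_\bullet\ge1/8$, so $\pi_t\ge\Phi_t(1)/32$ by Lemma~\ref{lem:c}(ii). By Hoeffding's inequality, at most $2^ke^{-k/8}\le|B|/2$ assignments lie at distance less than $k/4$ from a given $\xi$. Averaging over $\xi,\xi'\in B$ gives the first inequality in
\[\Phi_t(1)/64\le\IE[Z(1-Z)]\le\rho/4+e^{-\sigma}N_k(t).\]
The second one holds because $Z(1-Z)=0$ when $f_t$ is constant. By~\eqref{eq:apriori}, the last term is at most $\Phi_t(1)/128$. Hence $\rho\ge\Phi_t(1)/32$, and this is at least $g_t(2)$ by Lemma~\ref{lem:g}(iii).

\paragraph{Second case: $s>e^2\sigma$ and $t=\bullet$.}
Suppose that exactly $j$ literals are true on less than a quarter of $B$. They involve $j$ distinct variables. Under the uniform law on $B$, each of these variables has entropy at most $\ln2-1/8$. By subadditivity of entropy,
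\[k\ln2-H\le\ln|B|\le k\ln2-j/8.\]
Thus $j\le\eps k$, and $\IP(Z\ge1/4)\ge1-\eps/2\ge F_\bullet^-(s)$.

\paragraph{Third case: $s>e^2\sigma$ and $t=(t_1,t_2)$.}
Put $x=\ln(s/\sigma)>2$ and $a_i=F_i^-(s)$. If the root is $\lor$, then $Z\ge\max(Z_1(B),Z_2(B))$. By independence and induction, the conditional probability that $Z\ge e^{-s}$ is at least $a_1+a_2-a_1a_2$.

If the root is $\land$, reveal the labels of $t_1$. Put $Y=-\ln Z_1(B)$ and $B'=B\cap f_1^{-1}(1)$. On the event $Y\le s$, we have
\[Z=e^{-Y}Z_2(B')\qquad\text{and}\qquad|B'|=e^{-Y}|B|\ge2^ke^{(s-Y)-H}.\]
So $(B',s-Y)$ is admissible, and it is independent of the labels of $t_2$. The pairs $(B,y)$ with $0\le y\le s$ are admissible too. Applying the induction hypothesis to $t_2$ and then to $t_1$, the conditional probability that $Z\ge e^{-s}$ is at least
\begin{align*}
\IE\big[F_2^-(s-Y);\,Y\le s\big]&=\int_{[0,s]}\IP(Y\le s-z)\,\mu_2(dz)\\
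&\ge(\mu_1\otimes\mu_2)(y+z\le s)=a_1a_2-J,
\end{align*}
where $J=(\mu_1\otimes\mu_2)(y\le s,\ z\le s,\ y+z>s)$. Averaging over the connective,
\[\IP(Z\ge e^{-s})\ge\bar a-J/2=\tfrac12+\tfrac12\big(\bar g(x)-J\big).\]
By Lemma~\ref{lem:g}(i), it remains to prove that
\begin{equation}\label{eq:J}
J\le\tfrac14(I+\eps)\,g_1'(x)g_2'(x).
\end{equation}

The atoms at $0$ do not contribute to $J$, and neither does the pair of atoms at $1$. In the variable $u$ defined by $y=se^{-u}$, the continuous part of $\mu_i$ has density $\frac12g_i'(x-u)\le\frac12e^{\eps u}g_i'(x)$, by Lemma~\ref{lem:g}(ii). The two continuous parts therefore contribute at most $\frac14Ig_1'(x)g_2'(x)$.

The same density bound gives
\[\mu_2\big((s-1,s]\big)\le\frac{g_2'(x)}2\int_0^{\ln\frac s{s-1}}e^u\,du\le\frac{g_2'(x)}s.\]
So the atom of $\mu_1$ at $1$ contributes at most $N_k(t_1)g_2'(x)/(2s)$. By~\eqref{eq:apriori}, Lemma~\ref{lem:g}(iii) and the identity $\ln^{-2}k=\eps^5$,
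\[\frac{N_k(t_1)}s\le\frac{e^{-x}\Phi_{t_1}(1)}{\ln^2k}\le4\eps^3g_1'(x).\]
The atom of $\mu_2$ at $1$ is treated in the same way. Together, these two atoms contribute at most $4\eps^3g_1'(x)g_2'(x)$. Since $4\eps^3\le\eps/4$, this proves~\eqref{eq:J}.\hfill\qed
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:count}}

Fix $\alpha\in(0,1]$. The upper bound in Theorem~\ref{thm:count}(i) is~\eqref{eq:uz} with $s=k^\alpha$. For the lower bound, apply Proposition~\ref{prop:lower} with $B=\{0,1\}^k$ and $s=\eps k^\alpha/8\le H$. It gives
\[\IP\big(Z_t\ge e^{-k^\alpha}\big)\ge\tfrac12+\tfrac12g_t(x),\qquad\text{where }x=\alpha\ln k-O(\ln\ln k).\]
Let $y_0=\eps\ln k$. Then $\eps y_0=\eps^{-1/2}$, so $\int_{y_0}^\infty\eta=(1+\eps y_0)e^{-\eps y_0}=O(\eps)$. Since $U_t$ is non-decreasing,
\[g_t(x)\ge\big(1-O(\eps)\big)\,\Phi_t\big(\beta^2(x-y_0)^2\big)\ge\big(1-O(\eps)\big)\,\Phi_t(\alpha^2\lambda_k).\]
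This proves Theorem~\ref{thm:count}(i). Its case $\alpha=1$, with~\eqref{eq:sat}, is Theorem~\ref{thm:main}.

Let $G$ be the event that $f_t$ is satisfiable, and $G'$ the event $q_t\ge e^{-2k}$. By~\eqref{eq:uzq}, $\IP(G\setminus G')=O(e^{-k})\Phi_t(\lambda_k)$. By~\eqref{eq:uq} and Theorem~\ref{thm:main},
\[\IP(G'\setminus G)=\IP(G')-\IP(G)+\IP(G\setminus G')\le O(\eps_k)\Phi_t(\lambda_k).\]
This proves (iii). In (ii), the upper bound is~\eqref{eq:uq}, and the lower bound follows from (iii) and Theorem~\ref{thm:main} with $k=\lfloor s/2\rfloor$.\hfill\qed

\section{Conclusion}

For uniformly labelled binary expressions, satisfiability depends on how $\ln^2k$ compares with the capacity of the tree, and not on the ratio between size and number of variables. This explains the absence of a transition observed in~\cite{GM13}: a random descent in a Catalan tree meets a leaf after a bounded expected number of steps, however large the tree is.

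Our proof uses the fact that a fair binary connective averages the probabilities of its two inputs. This fails for biased connectives and for nodes of higher arity, and our results do not cover those models. We do not claim that the exponent $2/5$ in the error term is optimal. Finally, Theorem~\ref{thm:count}(iii) predicts satisfiability in one pass over the tree, but the proof gives no efficient way to find a satisfying assignment.

\appendix

\section{Proofs of the technical lemmas}\label{app:tech}

\begin{proof}[of Lemma~\ref{lem:phi}]
We have $\Phi_\bullet=1$ and $D_\bullet=0$, so we may assume that $t\ne\bullet$.

{\it (i)} The function $\Phi_t$ is the minimum of finitely many non-zero affine functions with non-negative coefficients. The choice $S=\emptyset$ gives $\Phi_t\le1$.

{\it (ii)} If $\theta$ takes the value $y$ at the root, its energy is $y^2$ plus the average of its energies in $t_1$ and $t_2$. Hence
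\[C_t=\min_{0\le y\le1}\{y^2+(1-y)^2\bar C\}=\bar C/(1+\bar C),\]
where $y=1$ is forced if $\bar C=\infty$. Next, for all real $x$,
\begin{equation}\label{eq:U}
U_t(x)=\min_\theta\big\{\En(\theta)+w(\{\ell:\theta[\ell]<x\})\big\}.
\end{equation}
For $x\le0$ both sides vanish. For $x>0$, rescale $\theta$ by $x$ and exchange the minima over $S$ and $\theta$. Separating the value at the root in~\eqref{eq:U} gives~\eqref{eq:dp}.

{\it (iii)} The weight of a node is the total weight of the leaves below it. So the quantity minimized in~\eqref{eq:U} equals
\[\sum_\ell w(\ell)\Big(\mathbf 1_{\theta[\ell]<x}+\sum_{v\text{ ancestor of }\ell}\theta_v^2\Big).\]
For $x=\sqrt\lambda$, the Cauchy--Schwarz inequality shows that each bracket is at least $\min(1,\lambda/|\ell|)$. For the upper bound, let $S$ be the set of leaves of depth at least $d$, and take $\theta_v=d^{-1}\mathbf 1_{|v|<d}$. This family has energy at most $1/d$.\hfill\qed
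\end{proof}

\begin{proof}[of Lemma~\ref{lem:c}]
{\it (i)} Let $T(c_1,c_2)=\bar c-c_1c_2$. For $0\le r\le1$ we have $T(rc_1,rc_2)\ge rT(c_1,c_2)$. With $r=4\delta$, the first inequality follows by monotonicity and induction.

For the second one, write $c=c^\delta$ and $\gamma_t=(c_t+c_t^2)/(1+\delta)^2$. A direct computation gives $(1+\delta)^2\bar\gamma=c_t+2\bar c^{\,2}$. Moreover $c_t\le\bar c$ and $\bar\gamma\le\bar c/(1+\delta)$. Therefore
\[\gamma_t\le\bar\gamma-\frac{\bar c^{\,2}}{(1+\delta)^2}\le\bar\gamma-\bar\gamma^{\,2}\le\frac{\bar\gamma}{1+\bar\gamma}.\]
The inequality $\gamma_t\le\Cp_t(S)$ holds at the leaves. By Lemma~\ref{lem:phi}(ii) and induction, it holds for every $t$.

{\it (ii)} Write $c=c^{1/8}$. Then $c_t\ge\bar c-\bar c^{\,2}\ge\bar c/(1+8\bar c)$. We prove by induction that $U_t(x)\le8c_t(1+x)^2$ for all real $x$. This is clear for a leaf, and for $x\le0$. Otherwise, by~\eqref{eq:dp},
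\[U_t(x)\le\min_{y\ge0}\{y^2+8\bar c\,(1+x-y)^2\}=\frac{8\bar c}{1+8\bar c}(1+x)^2\le8c_t(1+x)^2.\]
It remains to take $x=1$.\hfill\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:g}]
Let $\kappa_t$ be the Stieltjes measure of $x\mapsto U_t(\beta x)$. It is carried by $[0,\infty)$ and has mass at most $1$. We have
\begin{equation}\label{eq:gprime}
g_t'(x)=(1-\eps)\int\eta(x-y)\,\kappa_t(dy).
\end{equation}
The kernel $\eta$ is $\eps^2$-Lipschitz on $\mathbb R$, and hence so is $g_t'$.

{\it (i)} Fix $z\ge0$. By~\eqref{eq:dp}, $U_t(\beta x)\le\beta^2z^2+\bar U(\beta(x-z))$ for all $x$. Convolution and Taylor's formula give
\[g_t(x)\le\beta^2z^2+\bar g(x-z)\le\bar g(x)-z\bar g'(x)+\frac{z^2}{I+\eps}.\]
Take $z=(I+\eps)\bar g'(x)/2$, and use $(\bar g')^2\ge g_1'g_2'$.

{\it (ii)} This follows from~\eqref{eq:gprime}, because $\eta(y-u)\le e^{\eps u}\eta(y)$ for all $y$ and all $u\ge0$.

{\it (iii)} First, $g_t(2)\le\Phi_t(4)\int_0^2\eta\le8\eps^2\Phi_t(1)$. Next, $\kappa_t([0,1])\ge\Phi_t(\beta^2)\ge\Phi_t(1)/2$. For $x\ge2$ and $y\in[0,1]$, we have $\eta(x-y)\ge\eps^2e^{-x}$. We conclude by~\eqref{eq:gprime}, since $1-\eps\ge1/2$.\hfill\qed
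\end{proof}

\section{The quotient model}\label{app:quot}

\begin{proof}[of Theorem~\ref{thm:quot}]
Let $n\ge k$ be the size of $t$. In both models the connectives are uniform and independent of the leaf labels, so we only compare the classes of leaf labellings. As in~\cite{GM13}, consider the numbers $\omega_j=j^n2^{-j}/j!$. For $2\le j\le\sqrt n$,
\begin{equation}\label{eq:ratio}
\omega_{j-1}/\omega_j=2j(1-1/j)^n\le\delta_n,\qquad\text{where }\delta_n=2\sqrt n\,e^{-\sqrt n}.
\end{equation}

\paragraph{First case: $k\le\sqrt n$.}
With independent labels, some variable is missing with probability at most $ke^{-n/k}\le\delta_n$. The number of classes that use exactly $p$ variables is at most $(2p)^n/(2^pp!)=2^n\omega_p$. For $p=k$, it is at least $(1-\delta_n)2^n\omega_k$. By~\eqref{eq:ratio}, all $k$ variables therefore occur with probability $1-O(\delta_n)$ in the quotient model too.

Given that all variables occur, both models are uniform on the same classes. Thus $|\widetilde N_k(t)-N_k(t)|=O(\delta_n)$. Lemma~\ref{lem:phi}(iii) gives $\Phi_t(\lambda_k)\ge1/n$, and $n\delta_n=O(\eps_k)$. The claim follows from Theorem~\ref{thm:main}.

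\paragraph{Second case: $\sqrt n<k\le n$.}
Since $\IP(D_t>\lambda)\le n2^{-\lambda}$, Lemma~\ref{lem:phi}(iii) gives $\Phi_t(\lambda_j)\ge1-1/n$ for all $j\ge\lfloor\sqrt n\rfloor$, when $n$ is large. For these $j$, Theorem~\ref{thm:main} yields $1-N_j(t)=O(\eps_k)$. It suffices to prove that $1-\widetilde N_k(t)=O(\eps_k)$.

Draw $j\in\{1,\dots,k\}$ with probability proportional to $\omega_j$, then label $t$ independently with $j$ variables. By~\eqref{eq:ratio}, $j\ge\lfloor\sqrt n\rfloor$ with probability $1-O(\delta_n)$. So the resulting function is constant with probability $O(\eps_k)$. In this experiment, a class that uses $p$ variables has probability proportional to
\[\sum_{j=p}^k\omega_j\,\frac{2^p\,j!}{(j-p)!\,j^n}=\sum_{i=0}^{k-p}\frac{2^{-i}}{i!}\in[1,\sqrt e\,].\]
Hence the probability of any event in the quotient model is at most $\sqrt e$ times its probability in this experiment.\hfill\qed
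\end{proof}

\section{Particular families of shapes}\label{app:cor}

Theorem~\ref{thm:main} is uniform in $t$, so it can be averaged over a random shape. The same is true of Lemma~\ref{lem:phi}(iii).

\begin{proof}[of Corollary~\ref{cor:depth}]
Write $\lambda=\lambda_{k_n}$. For all integers $d\ge1$,
\[\IE\min(1,\lambda/D_n)-o(1)\le2P_n-1\le\IP(D_n<d)+\lambda/d+o(1).\]
The lower bound gives the necessity in (i). For the sufficiency, take $d=\lceil K\lambda\rceil$ with $K$ arbitrarily large. In (ii), the lower bound tends to $\min(1,1/\tau)$. This is enough if $\tau\le1$. If $\tau>1$, take $d=\lceil\tau'\lambda\rceil$ and let $\tau'$ increase to $\tau$. In (iii), for fixed $\delta>0$, the probability that $D_n>(1+\delta)\lambda$ is at most $2^{(1+o(1))\lambda-(1+\delta)\lambda}=o(1)$. So the lower bound tends to $1$.\hfill\qed
\end{proof}

In a uniform Catalan shape of size at least $2$, a given child of the root is a leaf with probability at least $1/4$, this being a ratio of consecutive Catalan numbers. Given their sizes, the subtrees are again uniform. Hence $\IP(D_n>d)\le(3/4)^d$, which is the tightness used in Section~\ref{sec:results}.

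\begin{proof}[of Corollary~\ref{cor:bst}]
The binary search tree grows from $\bullet$ by repeatedly splitting a uniform leaf. Mark the initial leaf. Whenever the marked leaf splits, pass the mark to one of its children by a fair coin. Given the tree, the marked leaf has law $w$. When there are $j$ leaves, it splits with probability $1/j$, whatever the past. So $D_{t_n}$ is a sum of independent Bernoulli variables of parameters $1/j$, for $1\le j<n$.

Fix $\delta\in(0,1)$. By Chernoff's bounds, $|D_{t_n}-\ln n|\le\delta\ln n$ outside an event of probability $o(1/\ln n)$. Apply Lemma~\ref{lem:phi}(iii) with $d=\lceil(1-\delta)\ln n\rceil$, and let $\delta\to0$. We obtain $\IE\Phi_{t_n}(\lambda)\sim\min(1,\lambda/\ln n)$, uniformly in $\lambda\ge1$.\hfill\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:profile}]
Let $\phi$ be a profile. For every $r>0$, one can choose $k_n$ with $\lambda_{k_n}\sim rh_n$. By Theorem~\ref{thm:main}, $\phi(r)=\lim_n\Phi_{t_n}(rh_n)$. So $\phi$ is non-decreasing and concave.

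Conversely, such a function can be written $\phi(r)=\IE\min(1,r/X)$ for a random variable $X\in[0,\infty]$. Indeed, give $X$ mass $\phi(0+)$ at $0$, mass $1-\phi(\infty)$ at $\infty$, and the measure $-x\,\phi''(dx)$ on $(0,\infty)$. Put $h_n=n^2$. Choose non-negative integers $d_1,\dots,d_{2^n}$, depending on $n$, such that the empirical law of the $d_i/h_n$ converges weakly on $[0,\infty]$ to the law of $X$. Let $t_n$ be obtained from $K_n$ by replacing its $i$th leaf by $K_{d_i}$.

Lemma~\ref{lem:phi} gives $\Phi_{K_d}(\lambda)=\min(1,\lambda/d)$. Taking $y=0$ in~\eqref{eq:dp} gives $\Phi_t\le\bar\Phi$. Together with Lemma~\ref{lem:phi}(iii), these facts yield
\[2^{-n}\sum_i\min\Big(1,\frac\lambda{n+d_i}\Big)\le\Phi_{t_n}(\lambda)\le2^{-n}\sum_i\min\Big(1,\frac\lambda{d_i}\Big).\]
When $\lambda\sim rh_n$, both bounds tend to $\phi(r)$.\hfill\qed
\end{proof}

\begin{proof}[of Example~\ref{ex:two}]
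Both shapes have $2^h$ leaves of depth $h+1$ and $2^{h^2}$ leaves of depth $h^2+1$. Lemma~\ref{lem:phi}(iii) and the inequality $\Phi_t\le\bar\Phi$ give $\Phi_t(h/2)\to1/4$.

Let $u=(\bullet,K_{h^2-h})$ and $x=\sqrt{h/2}$. Iterating~\eqref{eq:dp} $h$ times, we get
\[\Phi_{t'}(h/2)=\min_{y\ge0}\{y^2/h+U_u(x-y)\}.\]
The choice $y=x$ gives the value $1/2$. By~\eqref{eq:dp}, $U_u(z)\ge1/2$ for $z\ge1$, so the minimum is at least $\min(1/2,(x-1)^2/h)$. Hence $\Phi_{t'}(h/2)\to1/2$. Theorem~\ref{thm:main} now gives the limits $5/8$ and $3/4$.\hfill\qed
\end{proof}

\end{document}
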